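# Primal recovery at a linear rate in subgradient optimization for linear programs, and the price of nonunique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Lagrangian dual of a feasible linear program over a polytope is solved by the subgradient method, primal solutions are usually recovered by averaging the subproblem solutions, at a sublinear rate. We show that the unmodified method, with predetermined sawtooth step lengths and Shor's weights on each tooth, recovers a solution of relative accuracy $\varepsilon\le 1/(d+1)$ in $O((d+1)\kappa^2\log(1/\varepsilon))$ iterations of exact arithmetic. Here $\kappa$ is the condition number of the dual and $d$ is the dimension of the dual optimal set. The step lengths use bounds on $\kappa$, on the subgradients, and on an optimal multiplier. If $\varepsilon\le 1/((d+1)\kappa^2)$ and the number of constraints is unrestricted, this order is optimal among all deterministic or randomized procedures that access the polytope only through Lagrangian subproblems. The factor $d+1$ has no counterpart in the cost of solving the dual. We also give one data-independent step length sequence that attains an eventually linear primal rate on every such program. For equality constraints, the upper bound extends to deflected directions that are reset on each tooth and whose deflection parameters are at most a constant less than one.

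*Keywords:* Lagrangian relaxation; Linear programming; Subgradient optimization; Primal recovery; Linear convergence; Oracle complexity

## 1. Introduction

Let $X\subset R^n$ be a polytope over which linear functions are easily minimized, let $A$ be an $m\times n$ matrix, and suppose that the following problem is feasible:

$$\text{LP: Minimize } \{cx:\ (Ax-b)_i\le 0 \text{ for } i\in I,\ \ (Ax-b)_i=0 \text{ for } i\notin I,\ \ x\in X\}. \tag{1}$$

Write $L(x,\pi)=cx+\pi\cdot(Ax-b)$ and $\Omega=\{\pi\in R^m:\pi_i\ge0 \text{ for } i\in I\}$, and let $P$ be the projection onto $\Omega$. All norms are Euclidean. The Lagrangian dual

$$\text{LD: Maximize } \{\theta(\pi):\pi\in\Omega\},\qquad \theta(\pi)=\min\{L(x,\pi):x\in X\}, \tag{2}$$

has the same optimal value $\theta^*$ as LP. Starting at $\pi_1=0$, the pure subgradient method finds any minimizer $x_k$ of $L(\cdot,\pi_k)$ over $X$ and sets

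$$g_k=Ax_k-b,\qquad \pi_{k+1}=P(\pi_k+\lambda_kg_k), \tag{3}$$

where $\lambda_k>0$ is the step length.

Let $\Pi^*$ be the optimal set of LD, and let $D(\pi)$ be the distance from $\pi$ to $\Pi^*$. We describe an instance by constants $G,R>0$, $\kappa\ge2$ and an integer $d\ge0$ such that

$$\begin{gathered}\|Ax-b\|\le G\ \ \forall x\in X,\qquad D(0)\le R,\qquad \dim\Pi^*\le d,\\ \theta^*-\theta(\pi)\ge (G/\kappa)D(\pi)\ \ \forall\pi\in\Omega.\end{gathered} \tag{4}$$

Such constants always exist. Indeed, by Hoffman's theorem [10], the distance to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation, and $\Pi^*$ is such a set. We call $x\in X$ an *$\varepsilon$-solution* if

$$\|P(Ax-b)\|\le\varepsilon G\quad\text{and}\quad cx-\theta^*\le\varepsilon GR. \tag{5}$$

For a fixed LP, the same theorem places an $\varepsilon$-solution within distance $O(\varepsilon)$ of the primal optimal set.

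The dual problem is well understood. The geometric step lengths of Shor [20] and Goffin [8], or the rule of Polyak [17], reach $D(\pi_k)\le\varepsilon R$ in $O(\kappa^2\log(1/\varepsilon))$ iterations, whatever the value of $d$ (see Wang [22] for optimality results). The points $x_k$, however, need not approach feasibility. Shor [20] showed that their averages, weighted by step lengths that tend to zero and have a divergent sum, do recover primal optima. Sherali and Choi [19] identified general conditions on the weights and step lengths under which recovery occurs. They pointed out that these conditions are hard to reconcile with Polyak-type steps and deflected directions, which are the devices used to speed up the dual process. Further averaging schemes appear in [2, 4, 9, 13]. For linear programs, the best published bounds that we know for such schemes are $O(1/\varepsilon^2)$ in general (Nedić and Ozdaglar [14]) and $O(1/\varepsilon)$ when the optimal multiplier is unique (Supittayapornpong, Huang and Neely [21]).

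Linear primal rates are known under other hypotheses or with heavier machinery. Yu and Neely [23] require a strongly convex objective and a locally quadratic dual. Epelman and Freund [7] treat feasibility problems that remain feasible under perturbation. The conditional gradient methods analyzed in [11] maintain a list of vertices, the ellipsoid certificates of [15] process the stored history of the run, and the restarted primal-dual methods of [3] need projections onto $X$.

This paper determines the cost of primal recovery from Lagrangian subproblems. For $\varepsilon\le1/((d+1)\kappa^2)$, with the constants in (4) known and $m$ unrestricted, the worst-case number of subproblems needed to find an $\varepsilon$-solution is

$$\Theta\big((d+1)\,\kappa^2\log(1/\varepsilon)\big). \tag{6}$$

This order is attained by (3) itself, with a single running average. Neither storing all the generated columns nor randomizing can improve it.

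The method rests on the familiar fact that the infeasibility of Shor's average is at most the dual displacement divided by the sum of the step lengths. As in [21], we begin averaging near $\Pi^*$. We then raise the step length abruptly and let it decay geometrically, so that the iterate is pushed away and returns. If the multiplier is unique, it returns almost to its starting point. Otherwise it may return elsewhere in $\Pi^*$. Our main observation is that such displacements, on well separated scales, form nearly right or obtuse angles with one another. Hence there can be at most $2d$ of them.

Section 2 proves this and derives three step length rules. Section 3 gives the matching lower bound, and shows why predetermined monotone step lengths do not suffice. Section 4 treats deflected directions and settles a convergence question raised in [19]. Arithmetic and subproblem solutions are exact throughout.

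## 2. Linear rates of recovery in pure subgradient approaches

Divide the iterations into consecutive groups $K_0,K_1,\dots$, called *cycles*. Let $p_s$ be the dual iterate at the start of cycle $s$, so that this cycle ends at $p_{s+1}$. Define

$$\begin{gathered}\Lambda_s=\sum_{k\in K_s}\lambda_k,\qquad \bar x_s=\frac1{\Lambda_s}\sum_{k\in K_s}\lambda_kx_k,\\ E_s=\sum_{k\in K_s}\lambda_k^2\|g_k\|^2,\qquad \rho_s=\frac{\|p_{s+1}-p_s\|}{\Lambda_s}.\end{gathered} \tag{7}$$

Since $P$ is nonexpansive and $g_k\cdot(y-\pi_k)=L(x_k,y)-\theta(\pi_k)$, we have for all $y\in\Omega$ that

$$\|\pi_{k+1}-y\|^2\le\|\pi_k-y\|^2-2\lambda_k[L(x_k,y)-\theta(\pi_k)]+\lambda_k^2\|g_k\|^2. \tag{8}$$

Note that $L(x_k,y)\ge\theta^*$ for $y\in\Pi^*$. Taking the point of $\Pi^*$ nearest to $\pi_k$ and using (4), we get

$$D(\pi_{k+1})^2\le D(\pi_k)^2-2\lambda_k(G/\kappa)D(\pi_k)+\lambda_k^2G^2. \tag{9}$$

The first lemma collects standard consequences of (8).

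**Lemma 1.** *For each cycle $s$,*

(a) $\|p_{s+1}-y\|^2\le\|p_s-y\|^2+E_s$ *for all* $y\in\Pi^*$,

(b) $\|P(A\bar x_s-b)\|\le\rho_s$, *and*

(c) $c\bar x_s-\theta^*\le\rho_s\|p_s\|+E_s/(2\Lambda_s)$.

**Proof.** For $y\in\Pi^*$ the bracket in (8) is nonnegative, and summation gives (a). By (3), $\lambda_kg_k\le\pi_{k+1}-\pi_k$ componentwise, with equality outside $I$. Summing this gives (b). Finally, summing (8) with $y=0$ and using $\theta(\pi_k)\le\theta^*$ yields

$$2\Lambda_s(c\bar x_s-\theta^*)\le\|p_s\|^2-\|p_{s+1}\|^2+E_s\le2\|p_s\|\,\|p_{s+1}-p_s\|+E_s,$$

which is (c). □

Next, we need a quantitative form of Rankin's bound [18]. Its proof is an instance of the polynomial method for spherical codes [6].

**Lemma 2.** *Among any $2d+1$ unit vectors in $R^d$, $d\ge1$, some two have inner product greater than $1/(2d^2)$.*

**Proof.** Put $J=2d+1$ and $\tau=1/(2d^2)$, and let $(t_{ij})$ be the Gram matrix. Suppose that $t_{ij}\le\tau$ for all $i\ne j$. Then $(t_{ij}+1)(t_{ij}-\tau)\le0$, that is, $t_{ij}^2\le\tau-(1-\tau)t_{ij}$. The matrix is positive semidefinite, so $\sum_{i\ne j}t_{ij}\ge-J$. Since it has trace $J$ and rank at most $d$,

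$$J^2/d\le\sum_{i,j}t_{ij}^2\le J+\tau J(J-1)+(1-\tau)J.$$

Hence $J\le2d+\tau d(2d-1)<2d+1$, a contradiction. □

**Theorem 1.** *Let $1/(2d+2)\ge\delta_1\ge\delta_2\ge\dots>0$, let $r_0>0$, and put $r_s=\delta_s^4r_{s-1}$ for $s\ge1$. Let $S$ be finite or infinite, and suppose that*

(i) $E_s\le r_s^2$ *for* $1\le s\le S$,

(ii) $G\Lambda_s\ge r_s/2$ *for* $1\le s\le S$, *and*

(iii) $D(p_s)\le\delta_s^4r_s$ *for* $1\le s\le S+1$.

*Then all but at most $2d$ of the cycles $1\le s\le S$ satisfy*

$$\rho_s\le3\delta_sG. \tag{10}$$

*If in addition $p_0=0$, $r_0=R$ and $E_0\le R^2$, then $\bar x_s$ is an $8\delta_s$-solution for every such cycle that satisfies* (10).

**Proof.** Let $y_s$ be the point of $\Pi^*$ nearest to $p_s$, and put $h_s=y_{s+1}-y_s$ and $\Delta_s=p_{s+1}-p_s$. By (iii) and $\delta_s\le1/2$,

$$\|\Delta_s-h_s\|\le2\delta_s^4r_s\le\delta_sr_s/4. \tag{11}$$

Call cycle $s$ *open* if $\|h_s\|>\delta_sr_s$. A cycle that is not open has $\|\Delta_s\|\le\frac54\delta_sr_s$, and so it satisfies (10) by (ii). If $d=0$, no cycle is open. Assume therefore that $d\ge1$, so that $\delta_1\le1/4$.

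Let $s<t$ be two open cycles. Applying Lemma 1(a) with $y=y_{s+1}$ to the cycles between them gives

$$\|p_t-y_{s+1}\|^2\le D(p_{s+1})^2+\sum_{j=s+1}^{t-1}r_j^2\le4r_{s+1}^2.$$

Now apply Lemma 1(a) to cycle $t$ with the *earlier* optimal point $y=y_s$. Expanding the square gives $2\Delta_t\cdot(p_t-y_s)\le r_t^2$. Since $p_t-y_s=h_s+(p_t-y_{s+1})$, it follows that

$$\Delta_t\cdot h_s\le r_t^2/2+2r_{s+1}\|\Delta_t\|.$$

Because cycle $t$ is open, (11) implies $\|\Delta_t\|\le2\|h_t\|$. Using (11) once more,

$$h_t\cdot h_s\le r_t^2/2+4r_{s+1}\|h_t\|+2\delta_t^4r_t\|h_s\|.$$

Divide by $\|h_t\|\|h_s\|$, and recall that both cycles are open and that $r_t\le\delta_t^4r_s$. We obtain

$$\frac{h_t\cdot h_s}{\|h_t\|\|h_s\|}\le\frac{r_t}{2\delta_t\delta_sr_s}+\frac{4r_{s+1}}{\delta_sr_s}+2\delta_t^3\le\frac{\delta_1^2}2+6\delta_1^3\le2\delta_1^2<\frac1{2d^2}.$$

All the vectors $h_s$ lie in a subspace of dimension at most $d$. By Lemma 2, at most $2d$ cycles are open, which proves the first assertion.

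For the second, choose $\pi^*\in\Pi^*$ with $\|\pi^*\|\le R$. By Lemma 1(a), $\|p_s-\pi^*\|^2\le R^2+\sum_{j\ge0}r_j^2\le\frac94R^2$, and so $\|p_s\|\le\frac52R$. Under (10), Lemma 1(b) gives the first inequality in (5). Lemma 1(c), together with (i) and (ii), gives

$$c\bar x_s-\theta^*\le\tfrac{15}2\delta_sGR+Gr_s\le8\delta_sGR.\qquad\square$$

Theorem 1 assumes nothing about how ties in the subproblems are resolved. To satisfy its conditions, we use the classical estimate for geometric step lengths [8, 20].

**Lemma 3.** *Let $q=(1-\kappa^{-2})^{1/2}$. Suppose that $D(p_s)\le r$ and that cycle $s$ uses the step lengths $rq^j/(\kappa G)$, $j=0,\dots,N-1$. Then*

$$D(p_{s+1})\le rq^N\le re^{-N/(2\kappa^2)},\qquad E_s\le r^2,\qquad G\Lambda_s\ge\kappa r(1-q^N).$$

**Proof.** Suppose that the distance $D$ before step $j$ is at most $a=rq^j$. By (9), the squared distance after that step is at most $D^2-2aD/\kappa^2+a^2/\kappa^2$. This is convex in $D$. It equals $q^2a^2$ at $D=a$, and it equals $a^2/\kappa^2\le q^2a^2$ at $D=0$. The first claim follows by induction. The other two follow by summing geometric series and using $1-q\le1-q^2=\kappa^{-2}$. □

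**Corollary 1** (Sawtooth rule). *Take $\delta_s$ and $r_s$ as in Theorem 1, with $r_0=R$. Let cycle $s\ge0$ use the step lengths*

$$\frac{r_sq^j}{\kappa G},\quad j=0,\dots,N_s-1,\qquad\text{where } N_s=\lceil16\kappa^2\ln(1/\delta_{s+1})\rceil. \tag{12}$$

(a) *Let $0<\varepsilon\le1/(d+1)$ and $\delta_s\equiv\varepsilon/8$, and stop after the first cycle $s\ge1$ that satisfies* (10). *Then $\bar x_s$ is an $\varepsilon$-solution, and the number of iterations is at most*

$$(2d+2)\lceil16\kappa^2\ln(8/\varepsilon)\rceil.$$

(b) *Let $\delta_s=(2d+2)^{-2^{s-1}}$. Then for all sufficiently large $k$, the average over the last cycle completed within $k$ iterations is an $8\exp(-k/(136\kappa^2))$-solution.*

**Proof.** If $D(p_s)\le r_s$, then Lemma 3 gives $D(p_{s+1})\le\delta_{s+1}^8r_s=\delta_{s+1}^4r_{s+1}$. By induction from $D(p_0)\le R$, Lemma 3 applies to every cycle, and all the hypotheses of Theorem 1 hold. One of the cycles $1,\dots,2d+1$ therefore satisfies (10), which proves (a).

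In case (b), only finitely many cycles violate (10). Moreover, $N_j\le17\kappa^22^j\ln(2d+2)$. If $s$ is the last completed cycle, then $k<\sum_{j=0}^{s+1}N_j\le136\kappa^2\ln(1/\delta_s)$, and the assertion follows. □

When $\theta^*$ is known, one extra step per cycle suffices to make Polyak's rule recover primal solutions. The value of $\kappa$ is then not used by the method.

**Corollary 2** (Interrupted Polyak rule). *Let $0<\varepsilon\le1/\max\{d+1,\kappa\}$, $\delta_s\equiv\delta=\varepsilon/8$, and $r_s=\delta^{4s}R$. Begin each cycle $s\ge1$ with one step of length $r_s/(2G)$, and omit this step in cycle $0$. Continue cycle $s$ with*

$$\lambda_k=[\theta^*-\theta(\pi_k)]/\|g_k\|^2\quad\text{as long as}\quad\theta^*-\theta(\pi_k)>\delta^9Gr_s.$$

*Then the first cycle $s\ge1$ satisfying* (10) *yields an $\varepsilon$-solution, within $(2d+2)(1+\lceil18\kappa^2\ln(8/\varepsilon)\rceil)$ iterations.*

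**Proof.** By (8) and (4), a Polyak step satisfies

$$D(\pi_{k+1})^2\le D(\pi_k)^2-\lambda_k^2\|g_k\|^2\le q^2D(\pi_k)^2. \tag{13}$$

In particular, $E_0\le R^2$. When cycle $s$ ends, (4) gives $D(p_{s+1})\le\kappa\delta^9r_s\le\delta^4r_{s+1}$, which is (iii). The first step of a cycle $s\ge1$ ensures (ii). By (9), it leaves a squared distance of at most $\delta^8r_s^2+r_s^2/4\le r_s^2/2$. Summing (13) then gives $E_s\le r_s^2/4+r_s^2/2$, which implies (i). Finally, $\theta^*-\theta(\pi)\le GD(\pi)$, so by (13) each cycle has at most $\lceil18\kappa^2\ln(1/\delta)\rceil$ Polyak steps. Theorem 1 now applies. □

A linear rate can in fact be obtained with no information about the problem. Let $\hat\lambda_s$ be the largest step length in cycle $s$. Define the *incumbent* to be the average $\bar x_s$ for which $\rho_s+\hat\lambda_s$ is least among the completed cycles.

**Corollary 3** (Universal rule). *There exist a fixed sequence of step lengths in $(0,1]$, a fixed division into cycles, and an absolute constant $\gamma>0$ with the following property. For every feasible LP and all sufficiently large $k$, the incumbent after $k$ iterations is an $\varepsilon_k$-solution, where*

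$$\varepsilon_k=\exp\left(-\frac{\gamma k}{(d+1)\kappa^2\ln^2(d+2)\ln^2\kappa}\right).$$

**Proof.** We use a scheduled search over the unknown constants, in the spirit of [1]. To each triple $(i,j,l)$ of positive integers, associate

$$N=16\cdot4^i2^l,\qquad\delta=\exp(-2^l),\qquad q_i=(1-4^{-i})^{1/2}.$$

*Block* $(i,j,l)$ consists of one cycle of $N$ unit steps, followed by $2^j$ cycles numbered $s=0,\dots,2^j-1$. Cycle $s$ has the step lengths $\delta^{4s}q_i^h$, $h=0,\dots,N-1$. The block has at most $32\cdot4^i2^{j+l}$ iterations.

Run the blocks one after another, in nondecreasing order of the *cost* $i^2j^24^i2^{j+l}$. Summing first over $l$, we see that all blocks of cost at most $W$ are completed within $64W\sum_{i,j}(ij)^{-2}\le174W$ iterations.

Since $\lambda_k\le1$, (9) gives $D(\pi_{k+1})\le D(\pi_k)$ if $D(\pi_k)\ge\kappa G/2$, and $D(\pi_{k+1})\le\kappa G$ otherwise. Hence $D(\pi_k)\le\max\{R,\kappa G\}$ for all $k$, and a distance of at most $\kappa G$ never rises above that value. By (9) again, a unit step reduces any distance exceeding $\kappa G$ by at least $G/(2\kappa)$. Thus, if $N\ge2\kappa R/G$, the unit steps of a block end at a distance of at most $\kappa G$.

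Fix the least $i$ and $j$ with $2^i\ge\kappa$ and $2^j\ge2d+2$. Given a large $k$, take the largest $l$ for which block $(i,j,l)$ has cost at most $k/174$. This block has been completed, and

$$2^l>k/(348\,i^2j^24^i2^j). \tag{14}$$

For large $k$, we have $N\ge2\kappa R/G$ and $\delta\le1/(2d+2)$. After its unit steps, the block follows (12) with $\kappa$ replaced by $2^i$ and with $r_0=2^iG$, starting at a distance of at most $r_0$. By Lemma 3 and the first assertion of Theorem 1, one of its cycles has $\rho_s\le3\delta G$ and $\hat\lambda_s\le\delta$.

The incumbent therefore has $\rho_s+\hat\lambda_s\le(3G+1)\delta$. Since $\|p_s\|\le kG$ and $E_s/\Lambda_s\le G^2\hat\lambda_s$, Lemma 1 shows that it is a $Ck\delta$-solution, where $C$ depends only on $G$ and $R$. The claim follows from (14), because $2^i\le2\kappa$ and $2^j\le4(d+1)$. □

**Remark 1.** All three rules store only a fixed number of vectors and solve no auxiliary problem. Their bounds count iterations and not bit operations. The step lengths in Corollary 1(a) may span $O((d+1)\log(8/\varepsilon))$ binary orders of magnitude, and $\kappa$ can be very large, so we make no claim about practical performance. In Corollary 1(b) the exponent does not involve $d$, but the iteration at which the bound starts to hold depends on the run.

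## 3. Lower bounds on the effort of recovery

A *recovery procedure* is given $A,b,c$ and the constants in (4). It learns about $X$ only by submitting multipliers $\pi$ to a solver, which returns a minimizer of $L(\cdot,\pi)$ over $X$. The solver's rule for resolving ties is part of the instance. The procedure may use unlimited memory and computation, and it may output any point. Bundle methods and column generation fit this model.

**Theorem 2.** *Let $G,R>0$, $\kappa\ge2$, $d\ge0$, and $0<\varepsilon\le1/((d+1)\kappa^2)$. Suppose that a possibly randomized recovery procedure makes at most $N$ calls and, on every instance of any dimension that satisfies* (4), *returns an $\varepsilon$-solution with probability at least $2/3$. Then*

$$N\ge\tfrac1{36}(d+1)\kappa^2\ln(1/\varepsilon). \tag{15}$$

*For a deterministic procedure,* (15) *already follows from success on the instances with $m\le3(N+d+1)$.*

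Together with Corollary 1(a), this proves (6). In the hard instances, $\pi=0$ is dual optimal, so the entire effort is spent on primal recovery. We follow the resisting oracle approach of Nemirovski and Yudin [16] (see Lan [12] for linear minimization oracles). The additional idea is that the adversary can restart its strategy $d$ times, paying for each restart with one dimension of $\Pi^*$.

By scaling $A$, we may assume that $G=2$. Let $B$ be the unit ball of $R^m$, and put

$$a=3/\kappa,\qquad T=\max\{1,\lceil N/(d+1)\rceil\},\qquad M=(d+1)T.$$

Split $1,\dots,M$ into $d+1$ consecutive *phases* of length $T$, and let $i(k)$ be the phase containing $k$. Given orthonormal vectors $e_1,\dots,e_M$, form $w_i$ by starting at $w=0$ and performing the update

$$w\leftarrow w+(1+a\|w\|)e_k \tag{16}$$

for each $k$ in phase $i$, in order. The vectors $w_1,\dots,w_{d+1}$ are nonzero, orthogonal, and of equal length. Define the cones

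$$C_i=\{v:w_l\cdot v\ge0\ \ \forall l<i\},\qquad C_i^*=\operatorname{cone}\{w_1,\dots,w_{i-1}\},$$

with $C_1^*=\{0\}$. If $y$ is the point of $C_i^*$ nearest to $\pi$ and $u=y-\pi$, then the optimality conditions for projection onto a cone give

$$u\in C_i,\qquad\pi\cdot u=-\|u\|^2,\qquad\pi\cdot v\ge-\|u\|\|v\|\ \ \forall v\in C_i. \tag{17}$$

Fix a polytope $Q$ with $\frac23aB\subseteq Q\subseteq\frac34aB$, and let $Z=Q\cap C_{d+1}$. Given nonempty polytopes

$$F_k\subseteq aB\cap C_{i(k)}\cap\{e_k,\dots,e_M\}^\perp,\qquad k=1,\dots,M, \tag{18}$$

put $Y_k=e_k+F_k$. For $\zeta\in\{-1,1\}$, consider the problem

$$\begin{gathered}\text{Minimize }\{0:\ v=0,\ (v,t)\in X^\zeta\},\\ X^\zeta=\operatorname{conv}\Big[\big((Y_1\cup\dots\cup Y_M)\times\{0\}\big)\cup\big(Z\times\{\zeta\}\big)\Big].\end{gathered} \tag{19}$$

Its solver finds the first of the sets $Y_1,\dots,Y_M,Z$ that contains a minimizer of $\pi\cdot v$ over their union. It returns the lexicographically least minimizer in that set, with the corresponding value of $t$.

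**Lemma 4.** *Problem* (19) *is feasible and satisfies* (4) *with $G=2$ and any $R>0$. If it has an $\varepsilon$-solution with $t=0$, then* (15) *holds.*

**Proof.** Let $v=e_k+f\in Y_k$. We claim that

$$w_{i(k)}\cdot v\ge1\quad\text{and}\quad w_l\cdot v\ge0\ \ \forall l. \tag{20}$$

For $l<i(k)$, we have $w_l\cdot v=w_l\cdot f\ge0$ by (18). For $l>i(k)$, we have $w_l\cdot v=0$. If $w$ denotes the vector in (16) just before update $k$, then $w_{i(k)}\cdot v=w\cdot f+1+a\|w\|\ge1$. This proves (20).

The projection of $X^\zeta$ onto the $v$-space therefore lies in $C_{d+1}$, and it contains $C_{d+1}\cap(2/\kappa)B$. Its points have norm at most $\sqrt{1+a^2}\le2$. By (17), $\theta$ vanishes on $C_{d+1}^*$, and

$$\theta(\pi)\le-(2/\kappa)\operatorname{dist}(\pi,C_{d+1}^*)\quad\forall\pi.$$

Thus the problem is feasible, $\Pi^*=C_{d+1}^*$ contains $0$ and has dimension $d$, and (4) holds.

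An update (16) increases $\|w\|^2$ by at most $2+2a^2\|w\|^2$. It therefore multiplies $1+a^2\|w\|^2$ by at most $1+2a^2$, and so $a^2\|w_1\|^2\le(1+2a^2)^T-1$.

Now let $(v,0)$ be an $\varepsilon$-solution. Then $\|v\|\le2\varepsilon$ and $v\in\operatorname{conv}(Y_1\cup\dots\cup Y_M)$. By (20), $(w_1+\dots+w_{d+1})\cdot v\ge1$. Using the Cauchy–Schwarz inequality and $\varepsilon(d+1)\le a^2/9$, we get

$$1\le4\varepsilon^2(d+1)\|w_1\|^2\le\tfrac49\varepsilon\big[(1+2a^2)^T-1\big].$$

Since $\varepsilon\le1/4$ and $a\le3/2$, this excludes $T=1$. It also gives $\exp(2a^2T)\ge1/\varepsilon$, that is, $T\ge\kappa^2\ln(1/\varepsilon)/18$. Finally, $N>(d+1)(T-1)\ge(d+1)T/2$, which yields (15). □

**Proof of Theorem 2.** By adding idle calls, assume that the procedure makes exactly $M$ calls, at $\pi_1,\dots,\pi_M$.

*Deterministic procedures.* Let $m=3M\le3(N+d+1)$. When call $k$ is made, the cone $C_{i(k)}$ has been determined by the earlier phases. Choose $f_k$ to minimize $\pi_k\cdot f$ over $aB\cap C_{i(k)}$. Then choose a unit vector $e_k$ orthogonal to

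$$\pi_1,\dots,\pi_k,\quad f_1,\dots,f_k,\quad e_1,\dots,e_{k-1}.$$

Put $F_k=\{f_k\}$, and answer the call by applying the solver's rule to $Y_1,\dots,Y_k$. At the end, (18) holds.

For $j>k$, we have $f_j\in aB\cap C_{i(k)}$, and so

$$\pi_k\cdot(e_j+f_j)=\pi_k\cdot f_j\ge\pi_k\cdot f_k=\pi_k\cdot(e_k+f_k).$$

No point of $Z\subseteq aB\cap C_{i(k)}$ gives a smaller value either. Hence the answers are those of the solver for both $X^1$ and $X^{-1}$. The output must belong to both polytopes, so it has $t=0$, and Lemma 4 applies.

*Randomized procedures.* We draw the instance at random in advance. Put $\eta=a/(16M)$ and $a_k=a-4(k-1)\eta$, so that $a_{M+1}=\frac34a$. Fix polytopes $Q_k$ with $(a_k-\eta)B\subseteq Q_k\subseteq a_kB$.

Let $H_0=\{1,\dots,m\}$. For $k=1,\dots,M$, draw uniformly a nonempty subset $J_k\subseteq H_{k-1}$ of a prescribed size satisfying

$$|J_k|\le\frac{\eta^2}{8M}|H_{k-1}|.$$

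Let $e_k$ be the coordinate vector of the least index in $J_k$, and let $H_k$ be $J_k$ with this index removed. Suitable sizes, and then $m$, are obtained by working backward from $|J_M|=1$. Set

$$F_k=\{f\in Q_k\cap C_{i(k)}: f\text{ vanishes on }J_k\}.$$

Then (18) holds, and $Y_k$ depends only on $J_1,\dots,J_k$. Draw $\zeta$ uniformly and independently.

Fix the random choices of the procedure. Consider the *truncated run*, in which call $k$ is answered by applying the solver's rule to $Y_1,\dots,Y_k$ only. In this run, $\pi_k$ depends only on $J_1,\dots,J_{k-1}$, and the output does not depend on $\zeta$.

Let $u$ be the vector in (17) for $\pi_k$ and $C_{i(k)}$. The cone $C_{i(k)}^*$ vanishes on $H_{k-1}$, so $u$ agrees with $-\pi_k$ on these coordinates. Given $J_1,\dots,J_{k-1}$, the restriction $\pi_k|_{J_k}$ thus has expected squared norm at most $\eta^2\|u\|^2/(8M)$. By Markov's inequality and a union bound, with probability at least $7/8$ we have

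$$\|\pi_k|_{J_k}\|\le\eta\|u\|\quad\text{at every call } k. \tag{21}$$

Assume (21), and let $u'$ be $u$ with its coordinates in $J_k$ set to zero. Then $u'\in C_{i(k)}$ and $\pi_k\cdot u'\le-(1-\eta^2)\|u\|^2$. The point $f=(a_k-\eta)u'/\|u\|$, taken as $0$ if $u=0$, lies in $F_k$. Since $a\eta\le1$,

$$\pi_k\cdot(e_k+f)\le\big[\eta-(a_k-\eta)(1-\eta^2)\big]\|u\|\le-(a_k-3\eta)\|u\|.$$

On the other hand, by (17) and (21), every $v\in Y_{k+1}\cup\dots\cup Y_M\cup Z$ satisfies

$$\pi_k\cdot v\ge-(a_{k+1}+\eta)\|u\|=-(a_k-3\eta)\|u\|.$$

So $Y_1\cup\dots\cup Y_k$ contains an overall minimizer at each call $k$, and the true run coincides with the truncated run.

If (15) fails, Lemma 4 shows that the last coordinate of any $\varepsilon$-solution is nonzero, and hence has the sign of $\zeta$. The truncated run produces this sign with probability at most $1/2$. The average probability of success is therefore at most $1/2+1/8<2/3$, contrary to the hypothesis. □

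The instances used for randomized procedures have dimension at least exponential in $N$. For small $m$, Theorem 2 does not exclude faster methods.

The next result explains the occasional increases of the step length in (12). It applies to the averaging schemes in Corollaries 3 and 4 of [19], and also to geometric step lengths with any predetermined weights.

**Theorem 3.** *Let $\lambda_1\ge\dots\ge\lambda_N>0$ and convex combination weights $\mu_1,\dots,\mu_N$ be fixed in advance. Then for some $c$ with $|c|\le\lambda_1$, and some resolution of ties during the run, the method* (3) *applied to*

$$\text{Minimize }\{cx:\ x=0,\ x\in[-1,1]\}$$

*yields $|\sum_k\mu_kx_k|\ge1/(2N)$.*

**Proof.** Put $t_k=c+\pi_k$. Then $t_{k+1}=t_k+\lambda_kx_k$, and $x_k$ solves the subproblem exactly when $t_kx_k=-|t_k|$.

Define $S_j=\sum_{k<j}(-1)^k\mu_k$ for $1\le j\le N+1$. Some weight is at least $1/N$, and $|S_{k+1}-S_k|=\mu_k$. Hence $|S_j|\ge1/(2N)$ for some $j$.

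For this $j$, set $\alpha_j=0$ and $\alpha_k=\lambda_k-\alpha_{k+1}$ for $k<j$. Monotonicity and backward induction give $0\le\alpha_k\le\lambda_k$. With $c=\alpha_1$, there is therefore a run in which $t_k=(-1)^{k-1}\alpha_k$ for $k\le j$ and $x_k=(-1)^k$ for $k<j$. Since $t_j=0$, the negative of any valid continuation is also valid. The two resulting weighted sums have mean $S_j$, so one of them has absolute value at least $|S_j|$. □

These problems satisfy (4) with $G=1$, $R=\lambda_1$, $\kappa=2$ and $d=0$. Corollary 1(a) solves all of them in $O(\log(8/\varepsilon))$ iterations, using predetermined weights, steps shorter than $\lambda_1$, and just one increase of the step length.

## 4. Linear rates of recovery in deflected subgradient approaches

As in [19, Section 3], suppose now that all the dualized constraints are equalities, and consider

$$u_k=g_k+\psi_ku_{k-1},\qquad\pi_{k+1}=\pi_k+\lambda_ku_k. \tag{22}$$

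We allow the deflection parameters to be chosen by any rule, adaptive or not, provided that

$$0\le\psi_k\le\bar\psi<1,\quad\text{and}\quad\psi_k=0\text{ at the first iteration of each cycle.} \tag{23}$$

Along with (22), compute $\xi_k=x_k+\psi_k\xi_{k-1}$ and $\tau_k=1+\psi_k\tau_{k-1}$. The point $\xi_k/\tau_k$ is the primal iterate of [19, Lemma 1]. We average these points once more, by redefining

$$\Lambda_s=\sum_{k\in K_s}\lambda_k\tau_k,\qquad\bar x_s=\frac1{\Lambda_s}\sum_{k\in K_s}\lambda_k\xi_k,\qquad\rho_s=\frac{\|p_{s+1}-p_s\|}{\Lambda_s}. \tag{24}$$

**Theorem 4.** *Suppose that $I=\emptyset$. Let $\beta=1/(1-\bar\psi)$ and $\chi=\beta\sqrt{4\beta-3}$. Then Corollary 1 holds for the method* (22)–(24), *with $G$ and $\kappa$ replaced by $\chi G$ and $\chi\kappa$ throughout, including in* (5), *in* (10) *and in the definition of $q$.*

**Proof.** Fix a cycle $s$, and let all indices range over it. Put $\psi_{jk}=\prod_{i=j+1}^k\psi_i$, with $\psi_{jj}=1$, and define $\omega_j=\sum_{k\ge j}\lambda_k\psi_{jk}$. The step lengths decrease within the cycle, so $\lambda_j\le\omega_j\le\beta\lambda_j$. Interchanging sums gives

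$$\Lambda_s=\sum_j\omega_j,\qquad\Lambda_s\bar x_s=\sum_j\omega_jx_j,\qquad p_{s+1}-p_s=\sum_j\omega_jg_j.$$

Introduce the points $z_j=p_s+\sum_{i<j}\omega_ig_i$, which lead from $p_s$ to $p_{s+1}$. Since $\psi_{ik}=\psi_{ij}\psi_{jk}$ for $i<j\le k$,

$$z_j-\pi_j=\omega_j\sum_{i<j}\psi_{ij}g_i,\qquad\text{and so}\qquad\|z_j-\pi_j\|\le(\beta-1)\omega_jG.$$

The functions $L(x_j,\cdot)$ and $\theta$ are $G$-Lipschitz and agree at $\pi_j$. Hence $L(x_j,z_j)\le\theta(z_j)+2(\beta-1)\omega_jG^2$. Expanding $\|z_j+\omega_jg_j-y\|^2$, we obtain for every $y$ that

$$\|z_{j+1}-y\|^2\le\|z_j-y\|^2-2\omega_j[L(x_j,y)-\theta(z_j)]+(4\beta-3)\omega_j^2G^2.$$

The last term is at most $\lambda_j^2(\chi G)^2$. Using this inequality in place of (8), we obtain Lemma 1 with $E_s=\sum_j\lambda_j^2(\chi G)^2$. Since $\omega_j\ge\lambda_j$, the points $z_j$ also satisfy (9) with the constants $\chi G$ and $\chi\kappa$, and $\Lambda_s\ge\sum_j\lambda_j$. Thus Lemma 3 holds with these constants. The proofs of Theorem 1 and Corollary 1 use the iteration only through these two lemmas. □

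**Remark 2.** Sherali and Choi [19, Remark 4] asked whether the dual iterates converge under their step length rules when $\psi_k=1$ or $\psi_k=\lambda_{k-1}/\lambda_k$, without resets. The answer is negative for both choices and for every predetermined sequence with $\sum_k\lambda_k=\infty$. The obstruction is an interval of optima, as it is for differential equations with vanishing damping [5].

To see this, let $X=\operatorname{conv}\{(1,0),(0,1),(-\alpha,1+2\alpha)\}$ with $\alpha>0$, and minimize the second coordinate subject to the first being zero. Then

$$\theta(\pi)=\min\{\pi,\ 1,\ 1+\alpha(2-\pi)\}.$$

Start at $\pi_1=0$ with a solver that returns vertices, so that $g_1=1$ and $g_k\in\{1,0,-\alpha\}$. Under the first choice, $\pi_{k+1}-\pi_k=\lambda_kV_k$ with $V_k=\sum_{j\le k}g_j$. Under the second, $\pi_{k+1}-\pi_k=V_k$ with $V_k=\sum_{j\le k}\lambda_jg_j$. For all but countably many $\alpha$, no $V_k$ can vanish. Fix such an $\alpha$.

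Suppose that $\pi_k$ converges. Then the $g_k$ are eventually all nonnegative or all nonpositive, so $V_k$ is eventually monotone and of constant sign. Hence $\pi_k$ is eventually strictly monotone, which makes $g_k$ eventually constant. It follows that $V_k$ either becomes a nonzero constant or tends to $\pm\infty$. In both cases $\pi_k$ is unbounded, a contradiction. □

Several questions remain open. We do not know whether Theorem 4 extends to inequality constraints handled by projection, or what the exact complexity is throughout the range $\varepsilon>1/((d+1)\kappa^2)$. It would also be useful to attain (6) with step lengths that span only $O(\log(1/\varepsilon))$ orders of magnitude when $d$ is large.
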